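# Exact Bayes Updates for a Noisy Attention Block: A Lower Bound for Every Prior and a Constant-Size Stochastic Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang showed that a transformer whose update kernel obeys the Bayes joint law computes the posterior. Two questions were left open: whether concrete attention networks can obey that law, and whether transformer blocks have conjugate priors with closed-form posteriors. We answer both for one softmax head with Gaussian noise on its score, observed $n\ge3$ times.

For **every** prior with infinite support, a deterministic transformer that computes even one nontrivial posterior probability exactly has width at least $n-1$. This holds at any depth, with any number of heads, real arithmetic and arbitrary piecewise smooth feed-forward maps. For every prior with $s$ atoms, width $m\le n-2$ forces depth $s^{1-\log(m+1)/\log n}$, up to a factor polynomial in the numbers of heads and positions. The width bound is tight up to a constant in fixed latent dimension, and the depth bound is nearly tight at small width.

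If layers may instead be Markov kernels, as in Yang's framework, then two single-head layers of width independent of $n$ sample the exact posterior of every prior.

**Area of research:** Bayesian Inference, Transformer Theory, Lower Bounds, Differential Algebra.

## 1 Introduction

Yang [1] models a transformer block as a likelihood and pairs it with an update kernel from observations to latent values. If the update satisfies the Bayes joint law, it is the posterior. This implication places no condition on depth or width. It does not say whether a transformer of a given size can supply the update, and [1] lists concrete parameterizations and conjugate priors as open problems.

We determine how far this independence of size extends to the existence of the update. Our results have three parts.

First, we prove a lower bound that no choice of prior avoids. To invert one noisy attention head exactly, a deterministic transformer needs either width of the order of the whole data set, or a size that grows with the number of hypotheses in the prior. In particular, no prior with infinite support has closed-form posterior expectations.

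Second, we give deterministic constructions that nearly match this bound.

Third, we show that the obstruction disappears when the layers are stochastic. For a scalar latent variable, depth 2 and width 7 satisfy the Bayes joint law exactly, for every prior and every $n$. Allowing Markov kernels inside the network thus changes the necessary width from $\Theta(n)$ to $O(1)$, even for a Gaussian prior.

Section 2 defines the block and the two classes of transformers. Section 3 proves the results, starting from the link function and ending with stochastic stacks. Section 4 states their scope, and Section 5 compares them with earlier work.

## 2 Mathematical Framework

### 2.1 The Noisy Attention Block

Fix $d\ge1$ and a noise level $\tau>0$, which may be arbitrarily small. With $\xi$ standard normal, put
$$
\sigma(u)=\frac1{1+e^{-u}},\qquad g(u)=\mathbb E\,\sigma(u+\tau\xi).
$$
Then $0<g<1$ and $g(-u)=1-g(u)$. Each derivative of $\sigma$ is a polynomial in $\sigma$ divisible by $\sigma$. Hence
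$$
|g^{(a)}(u)|\le C_a\min(1,e^u)\qquad(a\ge0,\ u\in\mathbb R).\tag{1}
$$

**Definition 2.1 (Noisy Attention Block).** A latent value $\theta\in\mathbb R^d$ gives the query $(\theta,1)$. Independently for $i=1,\dots,n$, the block does the following:

- it draws a key $k_i$ uniformly from $\mathcal C=[-1,1]^{d+1}$ and a standard normal $\xi_i$;
- it gives the two values $\pm k_i$ the scores $\pm\frac12\big((\theta,1)\cdot k_i+\tau\xi_i\big)$;
- it outputs one of the two values, $z_i$, sampled with the softmax weights.

Write $z_i=(x_i,b_i)\in\mathbb R^d\times\mathbb R$ and $o=(z_1,\dots,z_n)$. The density of $z_i$ relative to the uniform law is $2g(\theta\cdot x_i+b_i)$. For a probability measure $\pi$ on $\mathbb R^d$, the posterior is therefore $\ell_o\pi/Z(o)$, where
$$
\ell_o(\theta)=\prod_{i=1}^n g(\theta\cdot x_i+b_i),\qquad Z(o)=\int\ell_o\,d\pi .
$$
An update kernel satisfies the Bayes joint law of [1] exactly when it equals this posterior for almost every $o$. The law of $o$ has the same null sets as Lebesgue measure on $\mathcal C^n$.

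Let $s\in\{1,2,\dots,\infty\}$ be the number of points in the support of $\pi$. For $\varphi\in L^1(\pi)$, define
$$
Z_\varphi(o)=\int\varphi\,\ell_o\,d\pi,\qquad R_\varphi=Z_\varphi/Z .
$$
We call $\varphi$ *nontrivial* if it is not $\pi$-almost everywhere constant. Posterior probabilities, posterior means and predictive probabilities at a fixed key all have the form $R_\varphi$.

### 2.2 Deterministic Transformers

**Definition 2.2 (Admissible Map).** A map $\mathbb R^p\to\mathbb R^q$ is *admissible* if $\mathbb R^p$ has a countable Borel partition on each piece of which the map agrees with some $C^\infty$ map defined on all of $\mathbb R^p$.

Admissible maps are closed under composition. They include ReLU and GELU networks of any size, layer normalization, division, rounding and hard routing among experts.

**Definition 2.3 (Transformer).** A transformer has $T\ge n$ positions, width $m\ge1$, depth $L\ge1$ and $H\ge1$ heads per layer. The state $h_i\in\mathbb R^m$ starts as an admissible function of $z_i$ for $i\le n$, and as a constant for $i>n$. A layer computes
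$$
\tilde h_i=\nu_i(h_i),\qquad
h_i'=f_i\Big(h_i+\sum_{a=1}^H\sum_{j=1}^T\alpha^a_{ij}V^a\tilde h_j\Big).
$$
Here $\nu_i,f_i:\mathbb R^m\to\mathbb R^m$ are admissible and the $V^a$ are matrices. The weights $\alpha^a_{ij}$ are the softmax, over a fixed nonempty set of positions $j$, of scores that are polynomials in $(\tilde h_i,\tilde h_j)$. The other weights are zero. The output is an admissible function of the final state $h_T$.

The embeddings, the $\nu_i$, the $f_i$ and the output map are the *local maps*. All choices may depend on the layer, the position, $n$ and $\pi$. Both causal and unmasked attention are covered. A transformer *computes* $R_\varphi$ if its output equals $R_\varphi$ almost everywhere.

A transformer defines an update kernel when it is followed by a sampling readout $\kappa(h_T,\cdot)$, such as a softmax over bins. Suppose $h\mapsto\kappa(h,A)$ is admissible for one event $A$ with $0<\pi(A)<1$. Then the Bayes joint law forces the transformer to compute $R_{\mathbf 1_A}$. A lower bound for $R_\varphi$ is thus a lower bound for satisfying that law.

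### 2.3 Stochastic Transformers

**Definition 2.4 (Stochastic Transformer).** In a *stochastic transformer*, each layer is a layer of Definition 2.3 that depends measurably on a random seed. The seeds are independent of each other and of $o$. The update kernel is the law of the output.

Each layer is then a Markov kernel on $(\mathbb R^m)^T$, so the layers form a stack in the sense of [1].

## 3 Core Theorems

### 3.1 Link Level: From Linear to Algebraic Independence

The first lemma applies the classical method of Hölder and Ostrowski [2, 3, 4] to a shift identity of Mordell type [5, 6].

**Lemma 3.1 (Independent Derivatives).** The functions $g,g',g'',\dots$ are algebraically independent over $\mathbb C$ on every open real interval.

*Proof.* In this proof only, $\pi$ denotes the circle constant. Let $p_\tau$ be the $N(0,\tau^2)$ density. The formula $g(u)=\int\sigma(t)p_\tau(t-u)\,dt$ extends $g$ to an entire function, so it suffices to exclude relations on $\mathbb C$.

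Let $S$ be the shift $u\mapsto u+2\pi i$. The function $\sigma$ is $2\pi i$-periodic and has residue 1 at $-\pi i$. Moving the contour to $\operatorname{Im}t=-2\pi$ gives
$$
Sg-g=\psi,\qquad \psi(u)=2\pi i\,p_\tau(u+\pi i).
$$
Put $w=e^{-2\pi iu/\tau^2}$ and $q=e^{4\pi^2/\tau^2}>1$. Then $Sw=qw$ and $S\psi=qw\psi$.

Exponentials of polynomials with pairwise nonconstant differences are linearly independent over $\mathbb C(u)$. Hence $u,w,\psi$ are algebraically independent. We need two facts about the field $\mathbb K=\mathbb C(u,w,\psi)$.

*(i) If $f\in\mathbb K$ and $Sf=f$, then $f$ is constant.* Expand $f=\sum a_j\psi^j$ as a Laurent series over $\mathbb C(u,w)$. Then $(qw)^jSa_j=a_j$. Comparing orders at $w=0$ gives $a_j=0$ for $j\ne0$.

Next expand $a_0=\sum e_j(u)w^j$. Then $q^je_j(u+2\pi i)=e_j(u)$. Letting $u\to\infty$ gives $e_j=0$ for $j\neq0$. Finally, $e_0$ is rational and periodic, hence constant.

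*(ii) If $p\in\mathbb C[u]$ is nonzero, then $Sf-f=p\psi$ has no solution in $\mathbb K$.* The coefficient $a\in\mathbb C(u,w)$ of $\psi^1$ in a solution would satisfy $qwSa-a=p$. Solving term by term in powers of $w$ gives
$$
a=-\sum_{j\ge0}q^{j(j+1)/2}\,p(u+2\pi ij)\,w^j .
$$
For each $u$ this series has radius of convergence zero. It cannot be the expansion of a rational function.

Now suppose $g,\dots,g^{(k)}$ satisfy a nonzero relation $P\in\mathbb K[Y_0,\dots,Y_k]$. Choose $P$ monic, with least leading monomial in graded lexicographic order. Let $P^S$ be obtained by applying $S$ to its coefficients. Then $P^S(Y_0+\psi,\dots,Y_k+\psi^{(k)})$ is a relation with the same leading term. By minimality, it equals $P$.

Differentiate this polynomial identity in the $Y$ variables until $P$ becomes a polynomial $\sum c_rY_r+f$ of degree exactly one. The identity then says
$$
Sc_r=c_r,\qquad Sf-f=-\sum_r c_r\psi^{(r)} .
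$$
By (i), the $c_r$ are constants, not all zero. Since $\psi^{(r)}/\psi$ is a polynomial of degree exactly $r$, this contradicts (ii). ∎

The next lemma is what allows us to treat all priors at once.

**Lemma 3.2 (Transfer).** Let $F_1,\dots,F_p$ be real functions on $(-1,1)^2$. Suppose that for every $b$ and $M$, as $x\to0$,
$$
F_j(x,b)=\sum_{l<M}\mu_{jl}\,g^{(l)}(b)\frac{x^l}{l!}+O(|x|^M).
$$
If the real sequences $(\mu_{jl})_{l\ge0}$, $1\le j\le p$, are linearly independent, then $F_1,\dots,F_p$ are algebraically independent over $\mathbb R$.

*Proof.* By Gaussian elimination we may assume $F_j=x^{l_j}\big(g^{(l_j)}(b)+O(x)\big)$, with distinct $l_j$. Give the variable $Y_j$ weight $l_j$. For a nonzero polynomial $P$, let $P_0$ be its nonzero part of least weight, say $e$. As $x\to0$,
$$
x^{-e}P(F_1,\dots,F_p)\longrightarrow P_0\big(g^{(l_1)}(b),\dots,g^{(l_p)}(b)\big).
$$
By Lemma 3.1, the limit is nonzero for some $b$. ∎

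### 3.2 Block Level: Independent Derivatives of the Posterior

Let $O$ be the interior of $\mathcal C^n$, and fix $k\ge0$. Let $\mathcal A$ be the algebra of real polynomials in $n-1$ variables, modulo terms of degree greater than $k$. Its dimension is
$$
N_k=\binom{n-1+k}{k}.
$$
An element of $\mathcal A$ is invertible if its constant term is nonzero.

For a function $f$ on $O$, the *jet* $Jf(o)\in\mathcal A$ is its Taylor polynomial of order $k$ at $o$ in the variables $b_1,\dots,b_{n-1}$. By (1) and dominated convergence, all derivatives of $Z_\varphi$, $Z$ and $R_\varphi$ in these variables exist and are continuous in $o$. This requires no moments of $\pi$.

**Theorem 3.3 (Independent Jet Coordinates).** Let $n\ge3$, let $\varphi$ be nontrivial, and let $1\le r\le\min\{\lceil s/2\rceil,N_k\}$. There is a linear map $\Pi:\mathcal A\to\mathbb R^r$ such that the $r$ coordinates of $\Pi JR_\varphi$ are algebraically independent functions on $O$.

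*Proof.* The plan is to freeze the first $n-1$ observations and vary the last one.

**Step 1: reduction to $d=1$.** The signed measure $(\varphi-\int\varphi\,d\pi)\pi$ is nonzero. Its Fourier transform is therefore nonzero on a nonempty open set. Fix $s$ points of the support of $\pi$, countably many if $s=\infty$. Choose a vector $e$ in that open set such that $\theta\mapsto\theta\cdot e$ separates these points. This excludes only countably many hyperplanes. Rescale $e$ so that $\|e\|_\infty\le1$.

The law of $\theta\cdot e$ has $s$ support points. The function $\mathbb E[\varphi\mid\theta\cdot e]$ is nontrivial, because the projection of the signed measure above is nonzero. On inputs with $x_i=t_ie$, the function $R_\varphi$ and its jet are those of this one-dimensional problem. Any polynomial relation on $O$ restricts to these inputs. We may therefore assume $d=1$.

**Step 2: likelihood jets are linearly independent.** For $c=(z_1,\dots,z_{n-1})$, put
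$$
G_c(\theta)=J\prod_{i<n}g(\theta x_i+b_i)\in\mathcal A .
$$
Its coefficient at the multi-index $a$ is $\prod_{i<n}g^{(a_i)}(\theta x_i+b_i)/a_i!$. We claim that for distinct $\theta_1,\dots,\theta_r$, the vectors $G_c(\theta_j)$ are linearly independent for almost every $c$.

Consider the functions
$$
x^a g^{(a)}(\theta_jx+b)=\partial_\theta^a\, g(\theta x+b)\big|_{\theta=\theta_j},\qquad 1\le j\le r,\quad 0\le a\le k .
$$
They have the expansions required by Lemma 3.2, with sequences $(\partial_\theta^a\theta^l|_{\theta=\theta_j})_l$. These sequences are linearly independent by Hermite interpolation, so the functions are algebraically independent. Copies in disjoint sets of variables are jointly algebraically independent. Thus so are all the functions
$$
Y_{i,j,a}=x_i^a\,g^{(a)}(\theta_jx_i+b_i),\qquad i<n .
$$

Choose distinct multi-indices $a^1,\dots,a^r$ of degree at most $k$, and consider
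$$
\det\Big[\prod_{i<n}Y_{i,j,a^l_i}\Big]_{j,l=1}^r .
$$
This is a nonzero polynomial in the $Y$'s, since setting $Y_{i,j,a}=\mathbf 1[a=a_i^j]$ gives the identity matrix. It is therefore a nonzero analytic function of $c$. Up to a nonzero constant and a monomial in the $x_i$, it is an $r\times r$ minor of the matrix with rows $G_c(\theta_j)$. The claim follows.

**Step 3: choice of the frozen data.** Choose $t$ with $0<\pi(\varphi>t)<1$. The restriction of $\pi$ to one of the sets $\{\varphi>t\}$ and $\{\varphi\le t\}$ has at least $r$ support points. Call that set $B$. The tuples
$$
(\theta_0,\theta_1,\dots,\theta_r)\in B^c\times B^r,\qquad \theta_1,\dots,\theta_r\text{ distinct},
$$
have positive $\pi^{\otimes(r+1)}$-measure. By Step 2 and Fubini's theorem, we can fix $c$ with $x_1>0>x_2$ such that $G_c(\theta_1),\dots,G_c(\theta_r)$ are linearly independent for almost every such tuple. The sign condition uses $n\ge3$.

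Write $G=G_c$ and
$$
v(\theta)=\big(\varphi(\theta)G(\theta),\,G(\theta)\big)\in\mathcal A^2 .
$$
Let $U$ be the smallest linear subspace containing $v(\theta)$ for $\pi$-almost every $\theta$. Fix a tuple as above for which the linear independence holds and $v(\theta_0),\dots,v(\theta_r)\in U$. Since $G(\theta_0)$ is invertible, there is a linear map $\Pi$ sending $G(\theta_j)/G(\theta_0)$ to the $j$th standard basis vector, for $1\le j\le r$.

**Step 4: varying the last observation.** With $z_n=(x,b)$, we have
$$
F(x,b):=(JZ_\varphi,JZ)(c,z_n)=\int g(\theta x+b)\,v(\theta)\,\pi(d\theta)\in U .
$$
Let $v_1,\dots,v_p$ be the coordinates of $v$ in a basis of $U$. By minimality of $U$, the signed measures $v_j\pi$ are linearly independent.

From (1) and $x_1>0>x_2$ we get
$$
|v(\theta)|\le C\,(1+|\varphi(\theta)|)\,e^{-\min(x_1,-x_2)|\theta|}.
$$
These measures therefore have a finite exponential moment. Such a measure is determined by its moments, because its Fourier transform is analytic in a strip. Hence their moment sequences are linearly independent.

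Taylor's theorem and (1) show that the coordinates of $F$ satisfy Lemma 3.2 with these moment sequences. Consequently, *a polynomial on $U$ that vanishes on the image of $F$ vanishes on all of $U$.*

**Step 5: passing to the quotient.** Suppose $P(\Pi JR_\varphi)=0$ on $O$. For $(w',w'')\in U$, consider $P(\Pi(w'/w''))$. Multiplying by a high power of the constant term of $w''$ makes this a polynomial on $U$. It vanishes on the image of $F$, and so on $U$.

Evaluate it at $v(\theta_0)+\sum_{j=1}^r\lambda_jv(\theta_j)$, for small $\lambda\in\mathbb R^r$. There
$$
\frac{w'}{w''}=\varphi(\theta_0)+\frac{\sum_j\lambda_j\big(\varphi(\theta_j)-\varphi(\theta_0)\big)G(\theta_j)}{G(\theta_0)+\sum_j\lambda_jG(\theta_j)} .
$$
The Jacobian of $\lambda\mapsto\Pi(w'/w'')$ at zero is diagonal, with entries $\varphi(\theta_j)-\varphi(\theta_0)\ne0$. By the inverse function theorem, $P$ vanishes on a nonempty open subset of $\mathbb R^r$. Thus $P=0$. ∎

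### 3.3 Multilayer Level: A Lower Bound for Every Prior

We now bound the number of independent jet coordinates that a transformer can produce. The counting idea goes back to Hilbert and Ostrowski [3, 7].

**Lemma 3.4 (Jet Count).** Suppose a transformer computes $R_\varphi$, and put
$$
D_k=4LTm\binom{m+k}{k}+LHT^2 .
$$
For every $r>D_k$ and every linear map $\Pi:\mathcal A\to\mathbb R^r$, the coordinates of $\Pi JR_\varphi$ satisfy a nonzero polynomial relation on $O$.

*Proof.* First suppose all local maps are smooth. At an input $o$, record the following numbers:

- the jets of the initial states;
- the Taylor coefficients through order $k$ of every other local map, at the point where it is evaluated;
- all attention weights.

Each initial state depends on at most one of $b_1,\dots,b_{n-1}$. The first two items therefore contain at most $(2L+2)Tm\binom{m+k}k$ numbers. The third contains $LHT^2$. The total is at most $D_k$.

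Every jet in the computation is a polynomial in the recorded numbers. For sums and products this is immediate, and for local maps it is the chain rule. For attention, let $\Delta_{ij}$ be the jet of a score minus its constant term. Then
$$
J\alpha_{ij}=\alpha_{ij}(o)\,e^{\Delta_{ij}}\Big(1+\sum_l\alpha_{il}(o)\big(e^{\Delta_{il}}-1\big)\Big)^{-1}.
$$
Elements of $\mathcal A$ with zero constant term have vanishing $(k+1)$st power. The exponential and the inverse are therefore finite series.

So the output jet lies in the image of a polynomial map $\Phi:\mathbb R^{D_k}\to\mathcal A$. This map depends on the scores, masks and matrices $V^a$, but *not on the local maps*. More than $D_k$ polynomials in $D_k$ variables are algebraically dependent. Hence there is $P\ne0$ with $P\circ\Pi\circ\Phi=0$.

For admissible local maps, partition $O$ into countably many Borel sets according to the piece used at each evaluation. On each such set $E$, the function $R_\varphi$ agrees almost everywhere with the output $F_E$ of a transformer with smooth local maps and the same $\Phi$.

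For a function $f$ that is smooth in $b_i$, the set $\{f=0,\ \partial_{b_i}f\ne0\}$ meets each line in direction $b_i$ in a countable set. It is therefore null. Applying this repeatedly, starting from $f=R_\varphi-F_E$, gives $JR_\varphi=JF_E$ almost everywhere on $E$. Thus $P(\Pi JR_\varphi)=0$ almost everywhere on $O$, and by continuity everywhere. ∎

**Theorem 3.5 (Width or Enumeration).** Let $n\ge3$, let $\pi$ be any prior on $\mathbb R^d$, and let $\varphi$ be nontrivial. Suppose a deterministic transformer computes $R_\varphi$.

1. If $s=\infty$, then $m\ge n-1$, whatever $L$, $H$ and $T$ are.
2. If $s<\infty$ and $m\le n-2$, then
$$
L\ \ge\ \frac{s^{1-\gamma}}{10\,HT^3},\qquad \gamma=\frac{\log(m+1)}{\log n}<1 .
$$

*Proof.* Theorem 3.3 and Lemma 3.4 give, for every $k$,
$$
D_k\ge\min\{\lceil s/2\rceil,\,N_k\}.\tag{2}
$$
As $k\to\infty$, we have $D_k=O(k^m)$, while $N_k$ has order $k^{n-1}$. This proves part 1.

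For part 2, take the least $k$ with $N_k\ge s$. Since $\varphi$ is nontrivial, $s\ge2$ and so $k\ge1$. Thus $N_k\le nN_{k-1}<ns$.

The concave function $t\mapsto(1+(n-1)t)^\gamma$ equals $1+mt$ at $t=0$ and $t=1$. It is therefore at least $1+mt$ on $[0,1]$. Hence
$$
\binom{m+k}k=\prod_{j=1}^k\Big(1+\frac mj\Big)\le\prod_{j=1}^k\Big(1+\frac{n-1}j\Big)^{\gamma}=N_k^\gamma\le(m+1)s^\gamma .
$$
As $m(m+1)\le T^2$, inequality (2) gives $s/2\le5LHT^3s^\gamma$. ∎

The theorem also covers the density $\rho(o)=\ell_o(\theta_0)/Z(o)$ in Yang's block-level Bayes formula, at any fixed $\theta_0$, provided $s\ge2$. Indeed, under the prior $(\pi+\delta_{\theta_0})/2$, the posterior probability of $\{\theta_0\}$ is $(1+\pi\{\theta_0\})\rho/(1+\rho)$.

**Corollary 3.6 (No Closed-Form Conjugacy).** Let $n\ge3$ and let $\varphi$ be nontrivial. The following are equivalent:

- $R_\varphi$ agrees almost everywhere with a finite expression in the coordinates of $o$, built from constants, sums, products and admissible functions of at most $n-2$ variables;
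- $\pi$ has finite support.

*Proof.* If the support is finite, Bayes' formula is such an expression, using only $g$ and the reciprocal.

Conversely, apply the proof of Lemma 3.4 to the expression. Record the coordinates of $o$ and the Taylor coefficients of each admissible function. These are $O(k^{n-2})$ numbers. If $s=\infty$, this contradicts Theorem 3.3 for large $k$. ∎

An ordinary transformer, with softmax attention, layer normalization and ReLU, GELU or gated feed-forward layers, is built from arithmetic and functions of one variable. So when $s=\infty$, no ordinary transformer computes $R_\varphi$ *at any width or depth*.

### 3.4 Matching Deterministic Constructions

Write $\Lambda_o=\log\ell_o$. This is a sum over positions, so one uniform attention head can evaluate it at a given $\theta$.

**Proposition 3.7 (Upper Bounds).** With $T=n$ and $H=1$, a deterministic transformer computes $R_\varphi$

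1. at depth 1 and width $(d+1)n$, if $\pi$ and $|\varphi|\pi$ have finite moments of all orders;
2. at depth $s$ and width $d+4$, if $s<\infty$.

*Proof.* For part 1, embed $z_i$ in the $i$th of $n$ slots. Uniform attention with $V=nI$ adds $o$ to the last state, from which $o$ is recovered linearly. By (1) and the moment assumption, $R_\varphi$ is smooth on $\mathbb R^{(d+1)n}$. The output map can therefore apply it.

For part 2, let the atoms be $\theta_1,\dots,\theta_s$. Each position stores $z_i$, one scratch coordinate and two accumulators. In layer $j$, attention writes $\Lambda_o(\theta_j)$ into the scratch coordinate. The next local map adds the $j$th terms of $Z_\varphi$ and $Z$ to the accumulators and clears the scratch coordinate. The output map divides. ∎

For a Gaussian prior and a nontrivial event, the least width is thus between $n-1$ and $(d+1)n$. For any priors with $s=n^{\omega(1)}$ atoms, the least depth is $s^{1-o(1)}$ whenever $d+4\le m=n^{o(1)}$ and $H,T$ are polynomial in $n$. For example, a prior on $2^n$ points then needs depth $2^{(1-o(1))n}$.

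### 3.5 Kernel Level: Two Stochastic Layers Suffice

**Theorem 3.8 (Constant-Size Exact Update).** For every $n$ and every prior $\pi$ on $\mathbb R^d$, there is a stochastic transformer with
$$
T=n,\qquad L=2,\qquad H=1,\qquad m=d+6
$$
whose output has law $\ell_o\pi/Z(o)$ for every $o\in\mathcal C^n$. In particular, it satisfies the Bayes joint law.

*Proof.* The first layer finds an approximate posterior. The second removes the error using four sums over positions, without computing $Z(o)$.

**Step 1: a Fourier representation.** There are $\varepsilon>0$ and a complex measure $M_0$ of total variation at most $1/8$ such that
$$
1-e^{\delta}=\int e^{it\delta}M_0(dt)\qquad(|\delta|\le\varepsilon).\tag{3}
$$
To see this, take a smooth compactly supported $\chi$ equal to 1 on $[-1,1]$. The function $y\mapsto(1-e^{\varepsilon y})\chi(y)$ is supported in a fixed compact set and has $C^2$ norm $O(\varepsilon)$. Its Fourier transform therefore has $L^1$ norm $O(\varepsilon)$. Fourier inversion at $y=\delta/\varepsilon$ gives (3). In particular, $|1-e^\delta|\le1/8$ for $|\delta|\le\varepsilon$.

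**Step 2: a coarse summary.** The function $Z$ has a positive minimum $Z_{\min}$ on $\mathcal C^n$. Choose a compact $K\subset\mathbb R^d$ with $\pi(K^c)\le Z_{\min}/9$. By uniform continuity, we can partition $\mathcal C$ into finitely many Borel cells on which $\log g(\theta\cdot x+b)$ varies by at most $\varepsilon/n$, for each $\theta\in K$.

Give the $j$th cell the code $(n+1)^j$. Let $c(o)$ be the sum of the codes of $z_1,\dots,z_n$. It takes finitely many values and determines how many observations lie in each cell.

Fix a value $c$ and a representative input $o_*$ with that value. In Steps 2–4, $o$ ranges over the inputs with $c(o)=c$. Since $\Lambda_o$ is symmetric in the observations,
$$
\delta_o:=\Lambda_o-\Lambda_{o_*}\quad\text{satisfies}\quad|\delta_o|\le\varepsilon\text{ on }K .
$$
Define
$$
\hat Z=\int_K\ell_{o_*}\,d\pi,\qquad Q=\mathbf 1_K\,\ell_{o_*}\pi/\hat Z,\qquad\beta=\pi(K^c)/\hat Z .
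$$
Because $\ell_{o_*}\le1$, we have $\hat Z\ge8Z_{\min}/9$. Hence $\beta\le1/8$.

**Step 3: estimating $1/Z$ from one sum.** For a finite list $\omega=((\vartheta_1,t_1),\dots,(\vartheta_j,t_j))$ of points of $\mathbb R^d\times\mathbb R$, put $\Lambda_o(\omega)=\sum_l t_l\Lambda_o(\vartheta_l)$. Say that a function of $o$ has *cost at most* $\kappa$ if it equals
$$
\int e^{i\Lambda_o(\omega)}M(d\omega)
$$
for a complex measure $M$ on lists, independent of $o$, of total variation at most $\kappa$. Cost bounds add under sums, including series with summable costs. They multiply under products, by concatenation of lists.

Now
$$
\zeta(o):=1-\frac{Z(o)}{\hat Z}=\int\big(1-e^{\delta_o}\big)\,dQ-\frac1{\hat Z}\int_{K^c}e^{\Lambda_o}\,d\pi .
$$
By (3), the first term has cost at most $1/8$, with measure $e^{-it\Lambda_{o_*}(\vartheta)}Q(d\vartheta)M_0(dt)$. For the second term, $\Lambda_o\le0$ gives $e^{\Lambda_o}=\mathbb E\,e^{it\Lambda_o}$ with $t$ standard Cauchy. Its cost is therefore at most $\beta\le1/8$.

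So $\zeta$ has cost at most $1/4$, and $\hat Z/Z-1=\sum_{j\ge1}\zeta^j$ has cost at most $1/3$. Write the measure representing this sum as $\kappa e^{i\eta(\omega)}\mathsf P(d\omega)$, where $\mathsf P$ is a probability measure, $\eta$ is real and $0\le\kappa\le1/3$. Taking real parts shows that, for $\omega\sim\mathsf P$,
$$
W:=1+\kappa\cos\big(\Lambda_o(\omega)+\eta(\omega)\big)\in\big[\tfrac23,\tfrac43\big],\qquad \mathbb E\,W=\hat Z/Z(o).\tag{4}
$$

**Step 4: choosing among three proposals.** Independently draw $\omega\sim\mathsf P$, $\theta_1,\theta_2\sim Q$ and $\theta_3\sim\pi(\cdot\mid K^c)$. If $\pi(K^c)=0$, take $\theta_3=0$. Output $\theta_j$ with probability $a_j$, where
$$
a_3=\beta We^{\Lambda_o(\theta_3)},\qquad
a_{1,2}=\tfrac12\Big(1-a_3\pm W\big(e^{\delta_o(\theta_1)}-e^{\delta_o(\theta_2)}\big)\Big).
$$
These numbers sum to one. They are nonnegative, because $0\le a_3\le1/6$ and the term following $\pm$ has absolute value at most $1/3$.

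Each $a_j$ is affine in $W$. Averaging over $\omega$ therefore replaces $W$ by $\hat Z/Z(o)$. The third proposal then contributes exactly the measure $\mathbf 1_{K^c}\ell_o\pi/Z(o)$. Call its mass $p$.

Put $\rho=e^{\delta_o}\hat Z/Z(o)$. Then $\rho Q=\mathbf 1_K\ell_o\pi/Z(o)$, and $\int\rho\,dQ=1-p$. By symmetry, the first two proposals together contribute a measure whose density relative to $Q$ is
$$
1-p+\rho(\theta)-\int\rho\,dQ=\rho(\theta).
$$
The two contributions add up to the posterior.

**Step 5: the network.** Each position stores $z_i$ and five further coordinates, initially zero. Both layers use uniform unmasked attention with $V=nI$, which forms sums over positions. The first layer writes $c(o)$ into one of the five coordinates.

The seed of the second layer consists of a uniform variable on $[0,1]$ and one draw of $(\omega,\theta_1,\theta_2,\theta_3)$ for each of the finitely many values of $c$. Its law does not depend on $o$.

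The map $\nu_i$ reads $c$ and selects the corresponding draw. It computes the contributions of $z_i$ to
$$
\Lambda_o(\theta_1),\quad\Lambda_o(\theta_2),\quad\Lambda_o(\theta_3),\quad\Lambda_o(\omega),
$$
and puts zeros elsewhere. For fixed seed and $c$, these contributions are finite sums of smooth functions of $z_i$. So $\nu_i$ is admissible.

Attention writes the four sums into the remaining coordinates. The map $f_i$ computes $a_1,a_2,a_3$ and uses the uniform variable to return one proposal. For a fixed seed it is Borel and takes finitely many values, so it is admissible too. ∎

**Corollary 3.9 (Finite Randomness Does Not Suffice).** Let $n\ge3$ and $s=\infty$. A stochastic transformer that satisfies the Bayes joint law, and whose seeds take only finitely many values, has width at least $n-1$.

*Proof.* Fix an event $A$ with $0<\pi(A)<1$. The map $\mathbf 1_A$ is admissible. So $R_{\mathbf 1_A}$ is almost everywhere a fixed convex combination of the outputs of finitely many deterministic transformers, say $M$. The proof of Lemma 3.4 applies with $MD_k$ recorded numbers. This is still $O(k^m)$, and Theorem 3.3 gives $m\ge n-1$. ∎

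Dropout, for example, has finitely many masks and cannot replace the randomness in Theorem 3.8.

## 4 Scope, Assumptions, and Limitations

### 4.1 What Is Proved

The lower bounds are unconditional and hold at each fixed $n\ge3$. The prior may be atomic, singular or heavy-tailed, and may be chosen to favour the network. The network is asked for only one real number. The lower bound and the stochastic construction use the same class of local maps, so the separation is due to randomness alone.

### 4.2 Explicit Assumptions

**A1. Exactness on real inputs.** The Bayes joint law is an exact identity, and we study it as such. We prove no lower bound for approximate inference or for finite input alphabets.

**A2. Piecewise smoothness.** Some regularity is necessary. Arbitrary Borel maps could interleave the digits of all inputs into one real number.

**A3. Positive score noise.** Lemma 3.1 fails at $\tau=0$, since $\sigma'=\sigma(1-\sigma)$. Our lower bounds do not cover that case.

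### 4.3 Scope Boundaries

Theorem 3.8 and Proposition 3.7 are representation results. Their local maps depend on $n$ and $\pi$, and we do not claim that they are small neural networks or that training finds them. In Theorem 3.8 the seed of a layer is shared by all positions. That construction also uses unbounded precision and lists $\omega$ of finite but unbounded length.

## 5 Discussion

### 5.1 Summary of Results

| Update | Prior | Necessary | Sufficient |
|---|---|---|---|
| Deterministic | Infinite support | Width $n-1$, at any depth | Width $(d+1)n$, depth 1, given moments |
| Deterministic, ordinary MLPs | Infinite support | Impossible at every size | — |
| Deterministic, $m\le n-2$ | $s$ atoms | Depth $s^{1-\gamma}/(10HT^3)$ | Depth $s$, if $m\ge d+4$ |
| Stochastic, finite seeds | Infinite support | Width $n-1$, at any depth | — |
| Stochastic | Arbitrary | — | Width $d+6$, depth 2 |

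### 5.2 Relationship to Existing Work

The kernel framework and both motivating questions are due to Yang [1]. Agarwal, Dalal and Misra [8] report nearly exact posteriors in trained transformers. Coppola [9] relates sigmoid transformers to belief propagation. Kang, Lee and Cheng [10] study in-context approximation of posterior predictive distributions. For probit regression, Durante [11] obtains conjugacy through multivariate Gaussian distribution functions whose dimension grows with $n$. Corollary 3.6 shows that, for our block, special functions with a growing number of arguments are unavoidable under every prior with infinite support.

Among transformer lower bounds, Chen, Peng and Wu [12] allow arbitrary local maps but require causal masking, bounded precision and small depth. Kozachinskiy [13] allows real arithmetic in one layer, and also treats part of the input as parameters. Dooley et al. [14] and Pasten, Kozachinskiy and Rojas [15] handle real-valued multilayer transformers of fixed size with specified activations. Those results concern decision problems and are not implied by ours. Theorem 3.5 concerns exact real outputs, and allows unmasked attention, real arithmetic, arbitrary admissible maps and unlimited depth together.

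Linear dimension bounds are known for a single summary of the data. Examples are sum pooling [16] and prefix summaries for logistic regression [17]. These arguments use one bottleneck through which all information must pass. A deep unmasked transformer can revisit the data as often as it likes, so it has no such bottleneck.

Several of our tools are classical. Taylor coefficient counts for superpositions are surveyed in [7] and were applied to neural networks in [18]. Lemma 3.1 is an instance of the difference-equation method of [2, 3, 4]. The new part of the lower bound is the passage to every prior and every nontrivial statistic, with a count linear in the support size (Lemma 3.2 and Theorem 3.3).

Theorem 3.8 borrows the geometric-series estimator of a reciprocal normalizing constant [19] and random Fourier features [20]. Tilting a law by choosing between two independent samples also appears in tournament sampling [21]. The new step is (4), which compresses the whole series into one bounded function of one sum over observations. This is what makes the depth constant.

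### 5.3 Open Problems

- **The noiseless head.** Does Theorem 3.5 hold for every prior when $\tau=0$?
- **The exact width.** Where in $[n-1,(d+1)n]$ is the threshold for a Gaussian prior?
- **The depth exponent.** Can $s^{1-\gamma}$ be replaced by $s$ for all $m\le n-2$?
- **Ordinary stochastic networks.** Can finite ReLU layers driven by Gaussian noise sample this posterior exactly?

## 6 Conclusion

The implication from the Bayes joint law to the posterior does not depend on the size of a transformer, but the ability to satisfy that law does. For one noisy attention head, every prior with infinite support forces a deterministic update to have width linear in the number of observations, and only finitely supported priors give closed forms. With Markov kernels as layers, the same update has depth two and width independent of the number of observations.
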